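# THE ADJOINT JUMP AT A TANGENCY OF A DISCONTINUOUS CONTROL SYSTEM CAN BE NONCOMPUTABLE

Claude

*Autonomous unpublished manuscript*

A free-endpoint control problem is studied for a system that is linear on each side of one hyperplane, along a trajectory that touches the hyperplane once without crossing it. The jump of the adjoint function is defined through the first variation of the cost. For rational data, the numbers that occur as jumps are shown to be exactly the limits of computable sequences of rationals. All of them occur in one system of large dimension, at a contact of fixed high order where both vector fields are tangent to the hyperplane. It is also shown that no algorithmically testable necessary condition rejects all processes that can be improved to first order, and that no such sufficient condition certifies all sharp local minima.

**1. Statement of the problem.** The data are $n\times n$ matrices $A^-,A^+$ and vectors $b,c,d,x^0\in R^n$ with $c'b=0$; a prime means transposition. We study the problem (Problem L)

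$$\Phi=d'x(1)\to\min,\qquad \dot x=\begin{cases}A^-x+bu,& c'x<0\\ A^+x+bu,& c'x>0\end{cases}$$
$$x(-1)=x^0,\qquad 0\le u\le 1,\qquad -1\le t\le 1$$

Controls are measurable, and solutions are taken in Filippov's sense /2/. Thus, almost everywhere,

$$\dot x=A_\sigma x+bu,\qquad A_\sigma=(1-\sigma)A^-+\sigma A^+\tag{1.1}$$

where $\sigma(t)\in[0,1]$ is measurable, equals 0 when $c'x(t)<0$, and equals 1 when $c'x(t)>0$.

The process to be tested is $u=0$, $\bar x(t)=\exp((t+1)A^-)x^0$, with cost $\bar\Phi$. We call it *touching* if $c'\bar x(0)=0$, if $c'\bar x(t)<0$ for $t\ne0$, and if $\bar x$ is the only solution with $u=0$, $x(-1)=x^0$.

Problem L is a special case of the discontinuous Problem C of Ashchepkov /1/. In normal form, his necessary conditions use the adjoint function

$$\dot\psi=-(A^-)'\psi\quad(t\ne0),\qquad \psi(1)=-d,\qquad \psi(0-)=\psi(0+)+\mu c\tag{1.2}$$

At a transversal crossing, the multiplier $\mu$ is found from the continuity of the Hamiltonian. It was observed in /1/ that at a tangency $\mu$ drops out of this equation. We ask what can take the equation's place.

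The correct value of $\mu$ is the one for which $\psi$ represents the first variation of the cost. To define it, we vary the initial state as well as the control. Put

$$\rho=|x(-1)-x^0|+\int_{-1}^1|u|\,dt,\qquad \delta\dot x=A^-\delta x+bu,\qquad \delta x(-1)=x(-1)-x^0$$

We say that a touching process *has jump $\mu$* if

$$\Phi-\bar\Phi=d'\delta x(1)-\mu\,[c'\delta x(0)]_++o(\rho),\qquad \rho\to0\tag{1.3}$$

uniformly over all initial states, all controls and all corresponding solutions. Here $[s]_+=\max(s,0)$. There is at most one such $\mu$. If the variation presses the trajectory against the hyperplane, that is, if $c'\delta x(0)\ge0$, integration by parts turns the principal part of (1.3) into the usual expression

$$-\psi(-1)'\delta x(-1)-\int_{-1}^1\psi'b\,u\,dt$$

with $\psi$ from (1.2). For the other variations the same holds with the continuous adjoint function.

A real number is *limit computable* if it is the limit of a sequence of rationals produced by an algorithm. No error estimate is required. Many such numbers are not computable: no algorithm approximates them to a prescribed accuracy.

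**2. Jumps and optimality conditions. Theorem 1.** 1) There exist a dimension $n$, rational $A^-,A^+,b,c,d$, and an even number $W$ with the following property. For every limit computable $\mu$ there is an integer vector $x^0$ for which

$$c'\bar x(t)=-t^W-t^{W+2}$$

and the process $u=0$ is touching and has jump $\mu$.

2) Conversely, if the data of Problem L are rational and the process $u=0$ is touching and has a jump, then this jump is limit computable.

Call the process $u=0$ a *sharp minimum* if $\Phi-\bar\Phi\ge\frac12\int u\,dt$ for all admissible processes with $\max|x(t)-\bar x(t)|$ sufficiently small. Call it *improvable* if the needle variation equal to 1 on $[-1,-1+\varepsilon]$ and to 0 elsewhere gives $\Phi-\bar\Phi=-\varepsilon+o(\varepsilon)$ for all corresponding solutions.

**Theorem 2.** There exist rational nilpotent matrices $A^-,A^+$, rational vectors $b,c,d$, and integer initial states $x^e$ depending polynomially on $e=0,1,2,\dots$, such that the following hold.

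1) For every $e$ the process $u=0$ is touching. It satisfies the compatibility hypothesis and the necessary conditions of /1, Theorem 3/, with $\lambda_0=1$ and a strict maximum of the Hamiltonian.

2) No algorithm halts on every $e$ for which this process is improvable and on no $e$ for which it is a sharp minimum.

3) No algorithm halts on every $e$ for which it is a sharp minimum and on no $e$ for which it is improvable.

Assertions 2) and 3) remain true if only those $e$ are considered for which the process has jump 0 or 2.

Consider any necessary condition for a local minimum whose violation can be confirmed by a finite computation. It may also be an effectively listed infinite family of conditions, of arbitrarily high orders. By 2), some improvable process satisfies it. Assertion 3) is the corresponding statement for sufficient conditions.

**Notes.** 1°. These phenomena require both fields to be tangent to the hyperplane. Put $h=(A^+-A^-)\bar x(0)$, so that $c'h=c'A^+\bar x(0)$. If $c'h>0$, a second solution branches off into $c'x>0$, as in the example of /1/. If $c'h<0$, a touching process has the jump

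$$\mu=d'\exp(A^-)h\,/\,c'h\tag{2.1}$$

Indeed, uniqueness and compactness give $x\to\bar x$ as $\rho\to0$. Hence $\sigma$ vanishes outside an interval shrinking to $t=0$. On that interval, with $S(t)=\int_{-1}^t\sigma\,ds$,

$$c'x(t)=c'\bar x(t)+c'\delta x(0)+o(\rho)-(|c'h|+o(1))S(t)$$

The function $c'x$ cannot become positive, since $c'A^+x<0$ near $\bar x(0)$. Evaluate it at $t=0$ and, if $S(1)>0$, at its last zero. This gives $S(1)=[c'\delta x(0)]_+/|c'h|+o(\rho)$, and (2.1) follows by variation of constants. In this case the existence of a first-order improvement can be confirmed by searching through rational step controls in (1.3).

2°. A bounded number of intermediate instants cannot produce the numbers in Theorem 1. Let the data be algebraic, let $A^\pm$ be nilpotent, and let the jump exist. Fix a rational $\zeta$ with $c'\exp(A^-)\zeta>0$. Suppose that for arbitrarily small $\varepsilon>0$ some solution with $u=0$, $x(-1)=x^0+\varepsilon\zeta$ consists of at most $m$ arcs, on each of which $\sigma\equiv0$ or $\sigma\equiv1$. The pairs $(\varepsilon,(\Phi-\bar\Phi)/\varepsilon)$ given by such solutions form a semialgebraic set with algebraic coefficients. Its closure meets the line $\varepsilon=0$ in one point, so $\mu$ is algebraic. Without the bound on the number of arcs, every limit computable jump occurs for data of this same kind (take $\theta=\sqrt2$ in Sect. 7).

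3°. The dimension and the order of contact in our systems are fixed but large. We do not settle whether the theorems hold for quadratic contact, or for a trajectory that crosses the hyperplane tangentially. We do not claim that perturbed solutions are unique; (1.3) is proved for all of them.

**3. Discussion of the results.** The jump condition at a transversal crossing is classical /3, 4/. Modern maximum principles for dynamics that change across a surface assume transversal crossings /5, 6/ or a finite decomposition of the trajectory into arcs /7/. For a prescribed sequence of modes, the hybrid maximum principle reduces to Pontryagin's /8/. The survey /9/ lists grazing among the main limitations of the jump formula. For quadratic contact, (2.1) is the adjoint form of the known grazing-sliding correction /10/. In /1/, tangency is admitted under a compatibility hypothesis, and $\mu$ is left as a free multiplier.

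Our results do not contradict any maximum principle with a free multiplier. They show that the equation missing in /1/ cannot be replaced by a rule that computes the jump from the data. They also show that no effective strengthening of the maximum principle is exact to first order at every tangency. This holds already for two linear modes, a scalar control, a free endpoint and a single contact.

Undecidability is known for reachability and stability of hybrid systems /11, 12/ and for reachability in quantum control /13/. Recent preprints treat the stability of predictive control /14/ and of linear systems under arbitrary switching /15/. The object here is different: a first variation, on a fixed time interval, along an explicit trajectory that never switches. Myhill /16/ constructed a computable function with a noncomputable derivative, but that function is specified by an algorithm rather than by a few rational matrices. We know of no earlier result on the noncomputability of adjoint jumps.

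The proof uses three known tools: loop programs /17/, linearization by passing to monomials /18/, and outer approximation of the solutions of a differential inclusion /19/. An error signal that shuts down a faulty simulation also appears, in a different setting, in /20/.

The idea is as follows. A variation that presses the trajectory against the hyperplane starts a short burst of switchings, which executes a program. The smaller the variation, the more steps are executed correctly before the computation breaks down. The main difficulty is to control the cost during and after this breakdown, for every perturbation. The program is described in Sect. 4, its exact execution in Sect. 5, and the breakdown in Sect. 6.

**4. Counter programs.** Fix a standard numbering of the Turing machines that start on an empty tape and may, from time to time, print a pair of nonnegative integers. Let $(\pi_1(e,i),\pi_2(e,i))$ be the last pair printed by machine $e$ within $i$ steps, or $(0,0)$ if there is none. The functions $\pi_1,\pi_2$ are primitive recursive. Fix a real number $\theta$. Call $e$ *convergent* if the finite limit

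$$\mu_e=\lim_{i\to\infty}\,(\pi_1(e,i)-\theta\pi_2(e,i))$$

exists.

Consider programs with integer counters, built by concatenation from instructions $z:=z+1$ and loops

$$\text{while }z\ne0\text{ do }(z:=z-1;\ P)$$

where the program $P$, possibly empty, does not mention $z$. For nonnegative counters, such loops can clear a counter, copy it with the help of an auxiliary counter, and repeat a program a given number of times. They therefore express the loop programs of /17/, which compute all primitive recursive functions.

We use one fixed program. Its vector of counters $q$ contains $e$, $i$, four counters $q_1,\dots,q_4$, and working counters. In the initial vector $q^0$ all counters except $e$ are zero. The program repeats two lines forever:

1. $(q_3,q_4):=(\pi_1(e,i),\pi_2(e,i))$;
2. $(q_1,q_2):=(\pi_1(e,i),\pi_2(e,i))$; $\ i:=i+1$.

Line 1 does not mention $q_1,q_2$, and line 2 does not mention $q_3,q_4$.

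Draw the program as a directed graph with vertex set $V$ and edges $j=1,\dots,J$. Edge $j$ goes from $j^-$ to $j^+$ and adds an integer vector $\Delta_j$ to $q$. Two edges leave the head of a loop with counter $z$. One subtracts 1 from $z$ and enters the body. The other, a *test*, exits the loop and has $\Delta_j=0$. We give the test the smaller number of the two. Exactly one edge leaves every other vertex. For a test $j$, let $q_{[j]}$ denote the tested counter. For the other edges put $q_{[j]}=0$.

Say that $w$ is *near* $v$ if $w=v$ or an edge joins them. By inserting idle edges, we arrange that:

- each edge has distinct ends, and two vertices are joined by at most one edge, regardless of direction;
- the initial vertex $v_0$ has no incoming edge, and its outgoing edge is idle;
- $V$ is partitioned into $V_1$ and $V_2$, and every vertex near a vertex of line 1 or line 2 belongs to $V_1$ or $V_2$, respectively.

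Put $Y_v(q)=q_1-\theta q_2$ for $v\in V_1$, and $Y_v(q)=q_3-\theta q_4$ for $v\in V_2$. Then

$$Y_w(\Delta_j)=0\quad\text{if $j$ is incident with $v$ and $w$ is near $v$}\tag{4.1}$$

For a path starting at $v_0$, let $v_m$ be the vertex reached after $m$ edges, let $N_j^m$ be the number of uses of edge $j$ so far, and let $q^m=q^0+\sum_jN_j^m\Delta_j$. The path is *legal* if it uses tests only when the tested counter is zero. The *true* path, which is the run of the program, is the legal path that takes a test whenever it can.

**Lemma 1.** Let $e$ be convergent and $\omega>0$. For all sufficiently large $m_0$, every legal path that shares its first $m_0$ edges with the true path satisfies

$$|Y_w(q^m)-\mu_e|\le\omega\qquad\text{for $m\ge m_0$ and $w$ near $v_m$}$$

*Proof.* On the true path, $Y_w$ never reads a pair that is being recomputed. For large $m$ its value is therefore $\pi_1(e,i)-\theta\pi_2(e,i)$, where $i\to\infty$ with $m$. A legal path can first leave the true one only by entering the body of a loop whose counter is zero. That counter becomes negative and can only decrease afterwards. The path then stays in this loop, where the pair read by $Y_w$ does not change. ∎

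**5. The model system.** Put $a_j=j+2$ for $1\le j\le J$, and set

$$(\alpha_0,\beta_0)=(1,1),\qquad(\alpha_j,\beta_j)=(a_j^2-3,\ a_j^4-15),\qquad \kappa_j=\beta_j/\alpha_j^2$$

The $\kappa_j$ are distinct, because $\kappa_0=1$, while $\kappa_j=1+6(\alpha_j-1)/\alpha_j^2$ with $\alpha_j\ge6$ for $j\ge1$. In the variables $\xi,M_2,M_4$ define

$$I_2=\xi^2-M_2,\qquad I_4=\xi^4-M_4,\qquad L_j=\prod_{0\le i\le J,\ i\ne j}\left(\frac{I_4-\kappa_iI_2^2}{\beta_j-\kappa_i\alpha_j^2}\right)^2$$

When $(I_2,I_4)=(\alpha_j,\beta_j)$, we have $L_j=1$ and $L_i=0$ for $i\neq j$.

Let $\sigma:R\to[0,1]$ be measurable and vanish for large negative $t$. Consider the triangular system

$$\begin{gathered}\dot\xi=2\sigma-1,\qquad \dot M_2=2\sigma\xi,\qquad \dot M_4=4\sigma\xi^3\\ \dot E=\sigma L_0,\qquad \dot E_1=\tfrac23\sigma\xi L_0,\qquad \dot N_j=\frac{\sigma L_j}{2a_j}\quad(1\le j\le J)\end{gathered}\tag{5.1}$$

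For large negative $t$ we take $\xi=-t$ and all other unknowns zero. We regard $t$ as one more state variable. Note that $I_2,I_4$ are constant while $\sigma=1$.

Let $\ell=8J+1$. Give $t,\xi$ weight 1, give $M_2,M_4$ weights 2 and 4, give $E,N_j$ weight $\ell$, and give $E_1$ weight $\ell+1$. Differentiation along (5.1) lowers weight by one. Replacing $\sigma(t)$ by $\sigma(\varepsilon t)$ replaces any homogeneous quantity $H(t)$ of weight $i$ by $\varepsilon^{-i}H(\varepsilon t)$.

Let $\mathbf 1_v$ be the unit vectors of $R^V$. The current vertex and the counters are represented by

$$p=E\,\mathbf 1_{v_0}+\sum_jN_j(\mathbf 1_{j^+}-\mathbf 1_{j^-}),\qquad q=Eq^0+\sum_jN_j\Delta_j\tag{5.2}$$

In particular, $\sum_vp_v=E$. With $s_j=(\xi+a_j)/(2a_j)$, define $Q(\xi,p,q)=Q_0Q_1\cdots Q_J$, where

$$Q_0=p_{v_0}(\xi-2)^2+1-p_{v_0}$$
$$Q_j=p_{j^-}(s_j-p_{j^+})+a_J(p_{j^-}q_{[j]})^2+p_{j^+}(s_j-p_{j^+})^2+1-p_{j^-}-p_{j^+}$$

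We make $1+Q$ homogeneous by setting

$$F=E^{l_0}E_1^{l_1}\,[1+Q(\xi E/E_1,\ p/E,\ q/E)]$$

Here $l_1>\deg Q$ is a fixed multiple of $\ell$. To choose $l_0$, consider the smooth function

$$\varphi(s)=\left(\frac{s(s+2)}3\right)^{l_1}\left[1+Q\left(\frac{3(s+1)}{s+2},\mathbf 1_{v_0},q^0\right)\right],\qquad0\le s\le1$$

It does not depend on $e$, because no test leaves $v_0$. Also $\varphi(1)=1$. If $C_0$ is its Lipschitz constant, then $|\varphi(s)|\le1+C_0(1-s)\le s^{-C_0}$. Fix an integer $l_0>\max(\deg Q,\ C_0+1,\ 6)$. Then

$$|s^{l_0}\varphi(s)|\le s\tag{5.3}$$

and $F$ is a polynomial divisible by $E$. It is homogeneous of weight $k\ell$ for an integer $k\ge6$.

Put $W=2k\ell$ and $4K=W-8J-2\ell$. Then $4K$ is an even integer and $K\ge2\ell$. Finally, define

$$D_j=q_{[j]}^2+\sum_{v\ne j^-,j^+}p_v^2$$
$$G=\tfrac12|p|^{2k}+\tfrac12F^2+t^{W-8J}L_0+t^{4K}\sum_{j=1}^JL_jD_j\tag{5.4}$$
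$$Z=E^{2k-2}\sum_{v\in V}p_vY_v(q)$$

Both $G$ and $Z$ are homogeneous of weight $W$, and every term of $G$ is nonnegative. As long as $\sigma$ has been identically zero, $G=t^W$ and $Z=0$. The quantity $Z$ is constant on any interval where $\sigma=0$.

**Lemma 2.** System (5.1) has exactly one solution such that $\sigma=0$ for $t<-1$ and, almost everywhere,

$$\sigma=1\ \text{ where }G<1,\qquad \sigma=0\ \text{ where }G>1\tag{5.5}$$

For each $m$ there is an instant $T_m\ge m$ at which this solution has $E=1$ and $N_j=N_j^m$, the counts of the true path.

*Proof.* Write $\partial^+$ and $\partial^-$ for differentiation along (5.1) with $\sigma=1$ and $\sigma=0$. We use Filippov's uniqueness theorem /2, Sect. 10, Theorem 2/. For two smooth fields separated by a smooth surface, it gives local forward uniqueness wherever at least one field points strictly towards the surface from its own side. It therefore suffices to construct a solution such that

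$$\partial^-G<0\quad\text{or}\quad\partial^+G>0\qquad\text{at each of its points with }G=1\tag{5.6}$$

At $t=-1$ we have $G=1$ and $\partial^-G=-W$. Take $\sigma=1$ on $[-1,0]$ and put $s=t+1$. On this arc

$$\xi=s+1,\quad (I_2,I_4)=(1,1),\quad E=s,\quad E_1=s(s+2)/3,\quad N_j=0,\quad F=s^{l_0}\varphi(s)$$

By (5.3), $G\le s^2+(1-s)^2$, with equality at $s=1$. So $G<1$ inside the arc and $\partial^+G>0$ at its end. At the end, $\xi=2$, and the following relations hold with $m=0$:

$$E=E_1=1,\quad M_2=3,\quad M_4=15,\quad N_i=N_i^m,\quad p=\mathbf 1_{v_m},\quad q=q^m\tag{5.7}$$

Suppose now that (5.7) holds and $0<\xi\le a_J$. Let $j$ be the next edge of the true path. Take $\sigma=0$ until $\xi=-a_j$, and then $\sigma=1$ until $\xi=a_j$.

On the second of these arcs, $(I_2,I_4)=(\alpha_j,\beta_j)$. Hence $E$, $E_1$ and the $N_i$ with $i\ne j$ are constant, while $N_j$ increases by one. At the end, (5.7) holds for $m+1$. Along the arc, $p=(1-s_j)\mathbf 1_{j^-}+s_j\mathbf 1_{j^+}$ and $q_{[j]}=0$. Thus $Q_j=D_j=0$, and

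$$G=\tfrac12+\tfrac12\left(s_j^2+(1-s_j)^2\right)^k<1\qquad(0<s_j<1)$$

On the first arc, (5.7) persists. For $i\ge1$, the factor $Q_i$ equals $s_i+a_Jq_{[i]}^2$ if edge $i$ leaves $v_m$, equals $(s_i-1)^2$ if it enters $v_m$, and equals 1 otherwise. In particular, $Q_j=s_j\ge0$. If a second edge $i$ leaves $v_m$, then either $a_i>a_j$, or $i$ is a test with $q_{[i]}^2\ge1$. In both cases $Q_i>0$. Also $Q_0\ge0$. Consequently $F\ge1$ and $G\ge1$ on this arc. Equality $G=1$ is possible only at three kinds of points.

- The end of the initial arc, which has already been treated.
- The point $\xi=-a_j$. Here $Q_j$ has a simple zero and the other factors are positive, so $\partial^-F<0$. The last two terms of (5.4) are nonnegative and vanish, so their gradients vanish. Hence $\partial^-G<0$.
- A point $\xi=a_i$, where edge $i$ enters $v_m$. If $G=1$, the last two terms of (5.4) again have zero gradient. Along the orbit with $\sigma=1$ through this point, $E=E_1=1$, $p=(1-s_i)\mathbf 1_{i^-}+s_i\mathbf 1_{i^+}$, and $Q_i=a_J(1-s_i)^2q_{[i]}^2$. At $s_i=1$ we get $\partial^+F=0$ and $\partial^+|p|^2>0$. Hence $\partial^+G>0$.

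Thus (5.5) and (5.6) hold. Each step lasts more than one unit of time, so the solution is defined for all $t$ and $T_m\ge m$. ∎

**6. Perturbed motions.** The next lemma keeps only the second half of rule (5.5). It therefore covers sliding, missed switchings and accumulations of switchings.

**Lemma 3.** Let $e$ be convergent. For each $\omega_0>0$ there are $T$ and $\eta>0$ with the following property. Suppose that $\sigma$ vanishes for $t<-1$ and for all large $t$, and that $G\le1$ almost everywhere on $\{\sigma>0\}$. Suppose also that $E(T)$ and all $N_j(T)$ differ by at most $\eta$ from their values on the solution of Lemma 2. Then $|Z(+\infty)-\mu_e|\le\omega_0$.

*Proof.* Fix a small $\omega>0$. Take $m_0$ as in Lemma 1, and large enough for the estimates below. Put $T=T_{m_0}$ and $\eta=T^{-2K}$. The constants $C$, and those in the $O$-symbols, do not depend on $\sigma$, $\omega$, $m_0$ or $m$.

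*A priori bounds.* On the open set where $|p|^{2k}>2$ we have $G>1$, so $\dot p=0$ almost everywhere on it. Since $p(-1)=0$, this set is empty. Thus $|p|\le2$ at all times. For $t\ge1$, formulas (5.1) and (5.4) give

$$\sum_jN_j\le Ct^\ell,\qquad0\le\dot E\le t^{-4K},\qquad \dot N_j\ge0,\qquad D_j\dot N_j\le t^{-4K}\tag{6.1}$$

With $\bar E=E(+\infty)$, it follows that $|E(t)-\bar E|\le t^{-2K}$ and $|\bar E-1|\le2T^{-2K}$.

Call edge $j$ *open* at time $t$ if $D_j(t)\le t^{-2K}$. If it is open, then $|q_{[j]}|\le t^{-K}$, and $|p_w|\le t^{-K}$ for $w\ne j^\pm$. At almost all times when it is not open, $\dot N_j\le t^{-2K}$.

*Construction of a path.* Start with the first $m_0$ edges of the true path and put $t_{m_0}=T$. We extend the path, and define instants $t_m$, so that

$$p_{v_m}(t_m)\ge\tfrac12,\qquad|p_w(t_m)|\le t_m^{-K}\quad\text{for $w$ not near $v_m$}\tag{6.2}$$

For $m=m_0$ this follows from the choice of $\eta$. Given $t_m$ and $v=v_m$, let $t_{m+1}$ be the first later instant at which $p_v\le1/3$ and some edge leaving $v$ is open. If there is no such instant, put $t_{m+1}=\infty$ and stop. Call the interval from $t_m$ to $t_{m+1}$ *stage $m$*.

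During this stage, $\dot p_v\ge-2t^{-2K}$ almost everywhere on the set where $p_v<1/3$. Since $T$ is large, $p_v\ge1/4$ throughout the stage. Hence

$$\dot N_j\le t^{-2K}\quad\text{during stage $m$, if $j$ is not incident with $v_m$}\tag{6.3}$$

If $t_{m+1}<\infty$, append to the path an edge $j$ that leaves $v$ and is open at $t_{m+1}$. At that instant $p_{j^+}\ge E-1/3-Ct_{m+1}^{-K}\ge1/2$. So (6.2) holds for $m+1$.

In each completed stage, $p_{v_m}$ falls by at least $1/6$, so $\sum_jN_j$ rises by at least $1/6$. As $\sigma$ has compact support, there are finitely many stages. Moreover, (6.1) gives $m\le Ct_m^\ell$, whence

$$t_m^{-K}\le Cm^{-2}\tag{6.4}$$

From now on $N_j^m$ and $q^m$ refer to the path just constructed.

*Comparison of the counts.* During stage $m$, put

$$\chi_j^m=\begin{cases}p_{j^+},&j^-=v_m\\-p_{j^-},&j^+=v_m\\0,&\text{otherwise}\end{cases}\qquad\qquad r_j^m=N_j-\bar EN_j^m-\chi_j^m$$

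Since $m_0\le T$, we have $|r^{m_0}(T)|\le CT^{-K}$.

If $j$ joins $v_m$ to $w$, no other edge at $w$ is incident with $v_m$. By (5.2), the term $\dot N_j$ then cancels in $\dot r_j^m$, and the remaining terms are bounded by (6.1) and (6.3). For the other edges, (6.3) applies directly. Thus $|\dot r^m|\le Ct^{-2K}$, and $r^m$ changes by at most $Ct_m^{-K}$ during the stage.

At the instant $t_{m+1}$, when edge $j$ is appended,

$$r_j^{m+1}-r_j^m=p_{j^-}+p_{j^+}-\bar E=O(t_{m+1}^{-K})$$

Every other component changes by 0 or by $\pm p_w$ with $w\ne j^\pm$, which is also $O(t_{m+1}^{-K})$. Summing and using (6.4), we obtain $|r^m|\le C/m_0$ throughout every stage. By (5.2),

$$q=\bar Eq^m+\sum_i\chi_i^m\Delta_i+O(1/m_0)\quad\text{during stage }m\tag{6.5}$$

*Legality.* Suppose that the edge $j$ appended at $t_{m+1}$ is a test. Then $\Delta_j=0$. At that instant, $q_{[j]}$ and all $\chi_i^m$ with $i\ne j$ are $O(t_{m+1}^{-K})$. Hence (6.5) gives $q^m_{[j]}=O(1/m_0)$. This number is an integer, so it is zero when $m_0$ is large. The path is therefore legal, and Lemma 1 applies to it.

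*The final value.* Let $m$ be the last stage, and let $t$ be so large that $p$ and $q$ no longer change. For $w$ near $v_m$, formulas (4.1), (6.5) and Lemma 1 give

$$Y_w(q)=\bar E\mu_e+O(\omega+1/m_0)$$

For the other vertices, (6.1)–(6.4) give $|p_w|\le Cm^{-2}$, while (6.5) gives $|Y_w(q)|\le Cm$. Since $\sum_wp_w=\bar E$ and $|p|\le2$,

$$Z(+\infty)=\bar E^{2k}\mu_e+O(\omega+1/m_0)=\mu_e+O(\omega+1/m_0)$$

It remains to take $\omega$ small and then $m_0$ large. ∎

**7. Piecewise-linear systems.** The polynomials $G$ and $Z$ depend polynomially on $e$. Let $X$ be the vector of all products of a monomial of weight at most $W+2$ in the variables of Sect. 5 with a power $e^i$, where $i$ does not exceed the larger of the degrees of $G$ and $Z$ in $e$. Differentiation lowers weight, so for any $\sigma$

$$\dot X=((1-\sigma)B^-+\sigma B^+)X$$

where $B^\pm$ are rational nilpotent matrices independent of $e$. We extend functions $\sigma$ given on $[-1,1]$ by zero. Then $X^e=X(-1)$ is an integer vector depending polynomially on $e$.

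Adjoin a double integrator, and set

$$x=(X,z_1,z_2),\qquad\dot z_1=z_2,\qquad\dot z_2=u,\qquad x^e=(X^e,0,0)$$
$$c'x=z_1-G-t^{W+2},\qquad d'x=z_2-Z$$

Here $G$, $t^{W+2}$ and $Z$ are read as linear forms in $X$. This defines a Problem L with initial state $x^e$ and nilpotent $A^\pm$. All data are rational, except that $Z=Z^{(1)}(X)-\theta Z^{(2)}(X)$ with rational forms $Z^{(1)},Z^{(2)}$.

For $\theta=\exp2$ we can make $d$ rational too, at the price of nilpotency. Adjoin a second block $\tilde X$ with matrices $B^\pm+\mathrm{Id}$ and initial value $X^e$, so that $\tilde X(t)=\exp(t+1)X(t)$. Then take $d'x=z_2-Z^{(1)}(X)+Z^{(2)}(\tilde X)$.

In both versions $c'b=0$. In both, for any $\sigma$, the solution $x^\sigma$ of $\dot x=A_\sigma x$, $x(-1)=x^e$ satisfies

$$c'x^\sigma(t)=-G(t)-t^{W+2},\qquad d'x^\sigma(1)=-Z(1)\tag{7.1}$$

where $G$ and $Z$ are evaluated along (5.1).

**Lemma 4.** For every $e$ the process $u=0$ is touching. If $e$ is convergent, it has jump $\mu_e$.

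*Proof.* With $\sigma=0$, (7.1) gives $c'\bar x=-t^W-t^{W+2}$ and $\bar\Phi=0$. Take any perturbed solution $x$, with its function $\sigma$. Write $x=x^\sigma+y$, where

$$\dot y=A_\sigma y+bu,\qquad y(-1)=x(-1)-x^e$$

Then $|y|\le C\rho$ and $|y-\delta x|\le C\rho\int\sigma\,dt$. Since $c'b=0$, the function $\gamma(t)=c'y(t)$ has Lipschitz constant at most $C\rho$. By (7.1),

$$c'x(t)=\gamma(t)-G(t)-t^{W+2},\qquad\Phi=d'y(1)-Z(1)\tag{7.2}$$

The function $\sigma$ vanishes outside the closed set $\Omega=\{t:c'x(t)\ge0\}$. On $\Omega$ we have $t^{W+2}\le C\rho$, because $G\ge0$. For $\rho=0$ this forces $\sigma=0$ almost everywhere, so the process is touching. As $\rho\to0$, it gives $y=\delta x+o(\rho)$. It remains to prove that

$$Z(1)=\mu_e[\gamma(0)]_++o(\rho)\tag{7.3}$$

If $\sigma=0$ almost everywhere, then $Z(1)=0$ and $\gamma(0)=c'x(0)\le0$, so (7.3) holds. Otherwise put

$$\gamma_*=\max_\Omega\gamma>0,\qquad\tau=\gamma_*^{1/(W+2)}$$

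Then $\tau\to0$, $\Omega\subset[-\tau,\tau]$, and $G\le\gamma_*$ on $\Omega$. On $[-\tau,\tau]$ we have $|\gamma-\gamma_*|\le C\rho\tau$. Thus (7.3) is equivalent to $Z(1)=\mu_e\gamma_*+o(\rho)$. It suffices to verify this along sequences of solutions with $\rho\to0$ on which $\gamma_*/(\rho\tau)$ either is bounded or tends to infinity.

*The ratio is bounded.* Then $\gamma_*=o(\rho)$. The first argument in the proof of Lemma 3 gives $|p|^{2k}\le2\gamma_*$ at all times. Also $E\le C|p|$. Since $\sigma$ is supported in $[-\tau,\tau]$, we have $|q|\le C\tau^\ell$. Therefore

$$|Z(1)|\le C\gamma_*^{1-1/(2k)}\tau^\ell=C\gamma_*\tau^{-1/k}=O(\rho\,\tau^{1-1/k})=o(\rho)$$

*The ratio tends to infinity.* Put $\varepsilon=\gamma_*^{1/W}$, so that $\tau/\varepsilon\to\infty$. Let $\hat\sigma(t)=\sigma(\varepsilon t)$, and mark the corresponding solution of (5.1) with hats. By homogeneity, $\hat G\le1$ almost everywhere on $\{\hat\sigma>0\}$. At the first point of $\Omega$ we have $t^W=G\le\gamma_*$, so $\hat\sigma=0$ for $t<-1$. By (7.2), uniformly on bounded intervals,

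$$c'x(\varepsilon t)/\gamma_*=1-\hat G(t)+o(1)\tag{7.4}$$

Take any subsequence on which $\hat\sigma$ converges weakly-star in $L^\infty$. System (5.1) is triangular and affine in $\sigma$, so its solutions converge uniformly on bounded intervals. By (7.4), the limit obeys (5.5). It is therefore the solution of Lemma 2, and the whole sequence converges to that solution. Lemma 3 now gives

$$Z(1)/\gamma_*=\hat Z(+\infty)\to\mu_e$$

Since $\gamma_*\le C\rho$, this proves (7.3). ∎

*Proof of Theorem 1.* 1) Use the rational system with $\theta=\exp2$. This number is positive, irrational and computable. Hence the numbers $\pi_1-\theta\pi_2$, with nonnegative integers $\pi_1,\pi_2$, are dense in $R$. Given a computable rational sequence converging to $\mu$, a machine can successively find and print pairs for which $\pi_1-\theta\pi_2$ is within $1/i$ of the $i$-th term. Its index $e$ is convergent and $\mu_e=\mu$. Lemma 4 completes the proof.

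2) Choose a rational $\zeta$ with $c'\exp(A^-)\zeta>0$. Let $S_i$ be the nonempty compact set of values of $i(\Phi-\bar\Phi)$ on the solutions with $u=0$, $x(-1)=x^0+\zeta/i$. By (1.3), the sets $S_i$ shrink to the point

$$\Lambda=d'\exp(2A^-)\zeta-\mu\,c'\exp(A^-)\zeta$$

Take a grid of step $\eta=2/N$. For a rational constant $C$ computable from the data, the grid values $x_l$ of any such solution and the cell averages $\sigma_l\in[0,1]$ satisfy

$$x_0=x^0+\zeta/i,\qquad|x_{l+1}-x_l-\eta A_{\sigma_l}x_l|\le C\eta^2$$
$$\sigma_l=1\ \text{ if }c'x_l>C\eta,\qquad\sigma_l=0\ \text{ if }c'x_l<-C\eta$$

Let $S_{i,N}\supset S_i$ be the set of values of $i(d'x_N-\bar\Phi)$ on all sequences satisfying these relations. The relations are semialgebraic and $\bar\Phi$ is computable. By the Tarski–Seidenberg algorithm, the infimum and supremum of $S_{i,N}$ can be computed to any accuracy. As $N\to\infty$, they tend to those of $S_i$. Indeed, the corresponding polygons are bounded and equicontinuous, and by weak-star compactness of the step functions $\sigma_l$ every limit of them is a Filippov solution.

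Given $m$, search for $i\ge m$ and $N$ with $\operatorname{diam}S_{i,N}<1/m$. The search terminates. Output a rational number within $1/m$ of $\inf S_{i,N}$. These outputs converge to $\Lambda$. The two coefficients in the formula for $\Lambda$ are computable, so $\mu$ is limit computable. ∎

*Proof of Theorem 2.* Use the nilpotent system with $\theta=0$. The auxiliary Problem D of /1/ uses only the field $A^-x+bu$ here, so its cost is $\int u\,dt$. It is minimized by $u=0$ with intermediate instant 0. This process is admissible in Problem L, which is the compatibility hypothesis. With $\lambda_0=1$ and the multiplier in (1.2) set to zero, $\psi'b\equiv-1$. Thus $u=0$ strictly maximizes the Hamiltonian. The condition at the contact reads $0=0$. The remaining conditions are met by choosing the multipliers of the fixed initial state and end times. This proves 1).

For convergent $e$ and the fixed initial state $x^e$, Lemma 4 gives

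$$\Phi-\bar\Phi=\int_{-1}^1(1-\mu_e[-t]_+)\,u(t)\,dt+o\left(\int_{-1}^1u\,dt\right)\tag{7.5}$$

Moreover, $\int u\,dt=z_2(1)\le\max|x-\bar x|$. Hence the process is a sharp minimum if $\mu_e=0$, and is improvable if $\mu_e=2$.

Given a Turing machine $M$, we can compute the index $e$ of a machine that prints $(2,0)$, simulates $M$, and prints $(0,0)$ if $M$ halts. Then $\mu_e=2$ if $M$ runs forever, and $\mu_e=0$ otherwise. An algorithm as in 2) would therefore allow us to enumerate the machines that never halt, which is impossible. Exchanging the two printed pairs proves 3). ∎

**Example.** Let $\mu$ be the sum of $2^{-i}$ over those $i\ge1$ for which the $i$-th Turing machine halts. This number is limit computable but not computable. By Theorem 1, it is the adjoint jump in a Problem L with rational data, along a trajectory with a single contact. Likewise, let machine $e$ print $(2,0)$ if it finds a counterexample to Goldbach's conjecture, and print nothing otherwise. By (7.5), the process $u=0$ from $x^e$ in the system of Theorem 2 is a sharp minimum if the conjecture is true. If the conjecture is false, a single needle variation improves it to first order.
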